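# On Polylogarithmic-Size Semidefinite Linear Fractional Approximations for Bounded Semialgebraic Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

We ask which vector optimization problems can be replaced, in outcome space, by a small semidefinite linear fractional vector optimization problem (FVP) with the same fixed number $p$ of criteria. We prove that every problem with a bounded semialgebraic outcome set, convex or not, has its upper image approximated within $\varepsilon$ by that of a problem (FVP) of matrix order $O(\log^{p+2}(1/\varepsilon))$, whose data are integers with $O(\log(1/\varepsilon))$ bits. The constants depend on the given problem. For arbitrary bounded outcome sets, we characterize the existence of approximations of polylogarithmic order with compact feasible sets and controlled denominators. We also prove lower bounds for an example with four criteria: the order must be $\Omega(\sqrt{\log(1/\varepsilon)})$, a ratio of denominators must reach $\exp(\Omega(1/\varepsilon))$, and polyhedral approximations with integer data need $\Omega(1/\varepsilon)$ bits.

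*Keywords:* Semidefinite linear fractional vector optimization problem, efficient solutions, upper image, semialgebraic set, extended formulation, lower bounds.

*2020 Mathematics Subject Classification:* 90C22, 90C29, 90C32, 90C60.

## 1. Introduction and preliminaries

Much of the interest in semidefinite optimization comes from its modelling power. Kim and Lee [13] obtained optimality and duality theorems for the problem (FVP) of minimizing several linear fractional functions over a spectrahedron. Their results on proper efficiency use Assumption (C), which says that the ratios of the denominators are bounded. The polyhedral case was studied by Choo and Atkins [7] and Choo [6]. The scope of this theory depends on which vector problems can be brought into the form (FVP), and at what size.

With linear criteria the upper image is always convex. Moreover, Scheiderer [20] showed that some convex semialgebraic sets have no semidefinite representation. Ben-Tal and Nemirovski [3] found polyhedral approximations of size $O(\log(1/\varepsilon))$ for second-order cones. For nonconvex problems, Papadimitriou and Yannakakis [18] used finite approximate Pareto sets, whose size is polynomial in $1/\varepsilon$. Magron, Henrion and Lasserre [16] and Guo and Jiao [9] gave convergent semidefinite hierarchies for polynomial and rational problems. We know of no earlier approximation for general nonconvex problems that has a convex feasible set and size polynomial in $\log(1/\varepsilon)$.

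In this paper, we show that separate denominators make such approximations possible. For fixed $p$, we turn any semidefinite test for the binary digits of dominated outcomes into a problem (FVP), without integer variables (Theorem 2.5). There is a converse (Theorem 3.2). We deduce approximations of polylogarithmic size for all bounded semialgebraic outcome sets (Theorem 3.5), and models that are exact at integer points for integer linear vector problems in fixed dimension (Theorem 3.6). Finally, we show that growing order and huge denominators are unavoidable in general, and that polyhedral problems cannot give short data (Theorem 4.3). These results concern representation, and we do not claim a fast numerical method.

Several ingredients have earlier sources. Lemma 2.2 is a hyperbolic version of the reflection construction in [3, 12]. Convexification by large powers appears in [15], and convex sets at a logarithmic scale are studied in [1]. Our enumeration of the first differing binary digits is in the spirit of the fan-in reduction of Hrubeš and Pudlák [10]; see also [17] for linear programs with large coefficients as monotone gates. Our tests are versions, with a margin, of the separating polytopes in [11, 21]. Repeated squaring by $2\times2$ matrices is classical [19].

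Inequalities between vectors, and the ceiling $\lceil\cdot\rceil$, are taken componentwise. We write $\mathbf 1=(1,\dots,1)$, and norms and distances refer to the maximum norm. The cone of positive semidefinite symmetric $n\times n$ matrices is $S^n_+$. For an integer $t\ge0$, $\operatorname{bin}(t)$ is the vector of its binary digits, numbered from $0$ and padded with zeros. For an integer vector $v$, the $i$-th row of $\operatorname{bin}(v)$ is $\operatorname{bin}(v_i)$. **Throughout, $p$ is fixed, and constants in $O(\cdot)$ may depend on $p$.**

**Lemma 1.1.** [4, Theorem 2.7.2 and Corollary 2.6.7] *Let $W\subset\mathbb R^p$ be nonempty, closed and semialgebraic. Then $W=\{x\mid\varphi(x)\ge0\}$, where $\varphi=\max_a\min_b f_{ab}$ for finitely many polynomials $f_{ab}$. Moreover, there are positive integers $\kappa,\nu$ such that*
$$\operatorname{dist}(x,W)^\nu\le2^\kappa\max\{-\varphi(x),0\}\quad\text{for all }x\in[0,1]^p.$$

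**Lemma 1.2.** [2, Theorem 14.16] *Let a subset of $\mathbb R^{2+m}$ be defined by six polynomial equations and inequalities of degree at most four. Then its projection to $\mathbb R^2$ is a Boolean combination of sign conditions on $2^{O(m)}$ polynomials of degree $2^{O(m)}$. The constants are absolute.*

## 2. Representation theorem

We consider the problem
$$\text{(FVP)}\qquad\begin{array}{ll}\text{Minimize}&q(X)=\left(\dfrac{c_1(X)}{d_1(X)},\dots,\dfrac{c_p(X)}{d_p(X)}\right)\\[2mm]\text{subject to}&X\in\triangle:=\{X\in S^n_+\mid\operatorname{Tr}(A_jX)=b_j,\ j=1,\dots,m\},\end{array}$$
where $c_i(X)=\operatorname{Tr}(C_iX)+\alpha_i$, $d_i(X)=\operatorname{Tr}(D_iX)+\beta_i$, and $d_i>0$ on $\triangle$. A point $X\in\triangle$ is *efficient* if $q(X)$ is a minimal element of $q(\triangle)$.

**Definition 2.1.** (1) The *order* of (FVP) is $n$.

(2) (FVP) is *polyhedral* if all its data matrices are diagonal. It is then an ordinary linear fractional vector problem in $\operatorname{diag}X\in\mathbb R^n_+$.

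(3) For $\Lambda\ge4$, (FVP) is *$\Lambda$-bounded* if $\triangle$ is compact and $1/\Lambda\le d_i\le\Lambda$ on $\triangle$ for all $i$.

Every $\Lambda$-bounded problem satisfies Assumption (C) of [13].

Our construction uses one family of polyhedral cones. Fix an integer $r\ge1$, let $B>1$, and put $n_l=2^{l+1}-1$. Let $F_B$ be the set of $(h,y^+,y^-,z)\in\mathbb R^3_+\times\mathbb R^r_+$ for which there exist $\xi_l,\zeta_l\ge0$, $0\le l\le r$, such that
$$\xi_0=\zeta_0=h,\qquad\xi_r\le y^+,\qquad\zeta_r\le y^-,$$
and, for $0\le l<r$, with $z_r:=0$,
$$\xi_l\le\xi_{l+1},\qquad\xi_l\le B^{n_l}\zeta_{l+1},\qquad\xi_l+B^{n_l}\zeta_l\le\xi_{l+1}+B^{n_l}\zeta_{l+1},\tag{2.1}$$
$$z_l\le h,\qquad|z_l-z_{l+1}|\le B^{-2^l}\xi_{l+1},\qquad|z_l+z_{l+1}-h|\le B^{2^l-1}\zeta_{l+1}.\tag{2.2}$$
These are $O(r)$ linear constraints. We write $(h,y^+,y^-)\in F_B$ if they can be satisfied for some $z$.

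**Lemma 2.2.** (i) *If $a\in\{0,\dots,2^r-1\}$, $h\ge0$, $y^+\ge hB^a$ and $y^-\ge hB^{-a}$, then $(h,y^+,y^-,h\operatorname{bin}(a))\in F_B$.*

*Conversely, every $(h,y^+,y^-,z)\in F_B$ satisfies:*

(ii) $h^2\le y^+y^-$;

(iii) $h\le y^+B^{-a}+y^-B^{a-1}$ *for every integer $a$*;

(iv) $\|z-h\operatorname{bin}(a)\|\le\frac rB\,(y^+B^{-a}+y^-B^a)$ *for every $a\in\{0,\dots,2^r-1\}$.*

**Proof.** For real $a$, put $a_r=a$ and $a_l=\min\{a_{l+1},\,n_l-a_{l+1}\}$.

Suppose that $a\in\{0,\dots,2^r-1\}$ has digits $\tau_l$, with $\tau_r=0$. Subtraction from $n_l$ complements $l+1$ digits. By downward induction, the digits of $a_{l+1}$ are $\tau_m+\tau_{l+1}\pmod2$ for $m\le l$. Hence
$$a_0=0,\qquad\text{and}\qquad a_{l+1}\ge2^l\iff\tau_l\ne\tau_{l+1}.\tag{2.3}$$
For (i), take $\xi_l=hB^{a_l}$ and $\zeta_l=hB^{-a_l}$. Then (2.1) follows from the definition of $a_l$, and (2.2) follows from (2.3).

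Now take a point of $F_B$ and any real $a$. Put
$$\Phi=y^+B^{-a}+y^-B^a,\qquad\Phi_l=\xi_lB^{-a_l}+\zeta_lB^{a_l}.$$
Let $\mu=B^{-a_l}$ and $\mu'=B^{a_l-n_l}$, so that $\mu\ge\mu'$. The number $\Phi_{l+1}$ is a combination of $\xi_{l+1}$ and $B^{n_l}\zeta_{l+1}$ with the weights $\mu,\mu'$ in some order. Thus (2.1) gives
$$\Phi_l=(\mu-\mu')\xi_l+\mu'(\xi_l+B^{n_l}\zeta_l)\le\Phi_{l+1}.$$
Consequently,
$$h(B^{a_0}+B^{-a_0})=\Phi_0\le\Phi_l\le\Phi\quad\text{for all }l.\tag{2.4}$$
In particular $2h\le\Phi$, and the infimum over $a$ gives (ii).

If $a\in\mathbb Z+\frac12$, then $a_0\in\mathbb Z+\frac12$, and so $hB^{1/2}\le\Phi$. Applying this at $a-\frac12$, for an integer $a$, gives (iii).

Let $a$ be as in (iv). By (2.2)–(2.4), we have $|z_l-z_{l+1}|\le\Phi/B$ if $\tau_l=\tau_{l+1}$, and $|z_l+z_{l+1}-h|\le\Phi/B$ otherwise. In both cases
$$|z_l-h\tau_l|\le|z_{l+1}-h\tau_{l+1}|+\Phi/B.$$
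Since $z_r=\tau_r=0$, (iv) follows. □

Put $E=2^{r-1}$. We write $x\lhd_B(y,y')$ for the constraint $(x,B^Ey,B^{-E}y')\in F_B$. It averages two exponents and rounds down.

**Lemma 2.3.** *Let $a,a'$ be integers and let $m=\lfloor(a+a')/2\rfloor$.*

(i) *If $0\le a,a'<E$, then $B^m\lhd_B(B^a,B^{a'})$.*

(ii) *If $x\lhd_B(y,y')$, $y\le\kappa B^a$ and $y'\le\kappa'B^{a'}$, then $x\le(\kappa+\kappa')B^m$.*

**Proof.** For (i), apply Lemma 2.2(i) with the integer $E+m-a'$, and use $2m-a'\le a$. For (ii), apply Lemma 2.2(iii) with the integer $E+m-a'+1$. This gives $x\le yB^{a'-m-1}+y'B^{m-a'}$, and the claim follows from $a+a'\le2m+1$. □

Let $k\ge1$, $N=2^k$ and $G=\{0,\dots,N-1\}^p$. A set $U\subset G$ is an *upper set* if $v\in U$, $w\in G$ and $v\le w$ imply $w\in U$.

**Definition 2.4.** Let $U\subset U'\subset G$ be nonempty upper sets and let $\lambda\ge1$ be an integer. An *$(s,\lambda)$-test* for $(U,U')$ is a compact set
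$$T=\{Z\in S^s_+\mid\operatorname{Tr}(A'_jZ)=b'_j,\ j=1,\dots,m'\},$$
with $pk$ distinguished diagonal entries $z(Z)\in\mathbb R^{p\times k}$, such that:

(1) for every $v\in U$ there is $Z\in T$ with $z(Z)=\operatorname{bin}(v)$;

(2) if $w\in G$, $Z\in T$ and $\|z(Z)-\operatorname{bin}(w)\|<2^{-2^\lambda}$, then $w\in U'$.

The test is *polyhedral* if all $A'_j$ are diagonal.

A test is required to be correct only near binary points. The next theorem produces a problem that is correct at every feasible point.

**Theorem 2.5.** *Suppose that $(U,U')$ has an $(s,\lambda)$-test. Then there is a problem* (FVP) *with the following properties:*

(i) *$U\subset q(\triangle)$, and $\lceil q(X)\rceil\in U'$ for every $X\in\triangle$;*

(ii) *it has order $O(k^ps+k\lambda)$, it is $\Lambda$-bounded with $\log\Lambda=O(N(k+2^\lambda))$, and it is polyhedral if the test is polyhedral.*

*If the data of the test are integers with at most $\beta$ bits, then in addition:*

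(iii) *there is a $\Lambda$-bounded problem* (FVP) *with the same set $q(\triangle)$, of order $O\big(k^ps+(k^{p+1}+k\lambda)(k+\lambda)\big)$, whose data are integers with $O(\beta+k)$ bits. It can be computed in time polynomial in $\lambda$ and the encoding length of the test.*

The idea is to make $d_i$ exponential in the $i$-th outcome, so that the denominators at a feasible point determine a grid point $w$. If $v\in U$ and $v\le w$, the common leading digits of $v$ and $w$ determine a point of $U$ between them. There are only $(k+1)^p$ possible lengths for these common parts, and we use one copy of the test for each.

**Proof.** *Step 1: the construction.* Let $P$ be the least power of two with $P\ge p+1$. Choose $r$ so that $E=PN$, and put
$$\delta=2^{-2^\lambda},\qquad K=P(k+2),\qquad\theta=2^{-p-1},\qquad\rho=1+\frac1{2N^2}.$$
Let $L$ be the least power of two with $2^L>rK/(\delta\theta^{pk+1})$, and put $B=\rho^{2N^2L}$. Then $2^L\le B\le4^L$, $L=O(k+2^\lambda)$, and
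$$rK/B<\delta\theta^{pk+1}.\tag{2.5}$$
Moreover, $B^{2P}=\rho^{2^R}$ for an integer $R=O(k+\lambda)$.

Let $J=(j_1,\dots,j_p)$ range over $\{0,\dots,k\}^p$, and put $|J|=\sum_ij_i$. If $j_i\ge1$, let $J^i$ be obtained from $J$ by lowering $j_i$ by one. Let $\Sigma_J$ be the set of $\sigma\in\{0,1\}^p$ such that $\sigma_i=0$ whenever $j_i=0$. For $v\in G$, define $m^J(v)\in G$ by
$$m^J(v)_i=\begin{cases}2^{j_i}\lfloor v_i/2^{j_i}\rfloor+2^{j_i-1}-1&\text{if }j_i\ge1,\\v_i&\text{if }j_i=0.\end{cases}$$

All scalar variables below are nonnegative. We impose the following constraints for all $i$ and $J$.

(a) We require $1\le d_i\le B^{2P(N-1)}$, $e_{i,-1}=d_i$, and
$$e_{i,j}\lhd_{B^P}(e_{i,j-1},1)\qquad(0\le j\le k).$$

(b) The variables $y^+_{J,i}$ and $y^-_{J,i}$ are the roots of two complete binary trees with $P$ leaves. Each inner node is a variable $x$ satisfying $x\lhd_B(y,y')$, where $y,y'$ are its children. The leaves for $y^+_{J,i}$ are $e_{1,j_1},\dots,e_{p,j_p}$, a second copy of $e_{i,j_i}$, and constants $1$. The leaves for $y^-_{J,i}$ are the $e_{l,j_l}$ with $l\ne i$, and constants $1$.

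(c) We require $M_J=\sum_{\sigma\in\Sigma_J}h_{J,\sigma}\le B^{pN}$ and $M_{(k,\dots,k)}=1$. For $\sigma\in\Sigma_J$ and $j_i\ge1$, we require
$$(h_{J,\sigma},\ B^{-\sigma_i}M_{J^i},\ y^-_{J,i})\in F_B.$$

(d) We require $(h_{J,0},y^+_{J,i},y^-_{J,i},z^{J,i})\in F_B$ and $Z_J\in h_{J,0}T$, where, for $0\le l<k$,
$$z(Z_J)_{il}=\begin{cases}z^{J,i}_{l-j_i}&\text{if }l\ge j_i,\\0&\text{if }l=j_i-1,\\h_{J,0}&\text{if }l<j_i-1.\end{cases}$$
Here $Z\in hT$ is expressed by $Z\succeq0$ and $\operatorname{Tr}(A'_jZ)=hb'_j$. This is also correct for $h=0$, since $T$ is nonempty and compact.

(e) We require $x_{i,R}=B^{2P(N-1)}$, $d_i+(\rho-1)\pi_i\le x_{i,0}$, and
$$(x_{i,l},\,x_{i,l+1},\,d_i)\in F_{\rho^{2^l}}\qquad(0\le l<R).$$

The criteria are
$$q_i=\frac{(N-1)d_i-\pi_i}{d_i},\qquad i=1,\dots,p.$$

Add slack variables, and place all scalar variables and all $Z_J$ as diagonal blocks of one matrix $X\succeq0$. The remaining entries occur in no equation or criterion. This is a problem (FVP), and it is polyhedral if the test is.

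We have used $O(k^p+R)$ cones of size $O(k)$ and $(k+1)^p$ copies of the test. Since $s\ge k$, the order is $O(k^ps+k\lambda)$. The explicit bounds, Lemma 2.2(ii), (2.1), (2.2) and the compactness of $T$ bound all diagonal entries. Hence $\triangle$ is compact, and (a) gives the bound on $\Lambda$. Thus (ii) holds.

*Step 2: every $v\in U$ is attained.* Put $v_{i,j}=\lfloor v_i/2^j\rfloor$ for $-1\le j\le k$, and
$$g_J=\sum_iv_{i,j_i},\qquad\sigma^J_i=v_{i,j_i-1}-2v_{i,j_i}.$$
Then $\sigma^J\in\Sigma_J$. Set
$$e_{i,j}=B^{Pv_{i,j}},\qquad y^\pm_{J,i}=B^{g_J\pm v_{i,j_i}},\qquad M_J=h_{J,\sigma^J}=B^{g_J},$$
and let all other $h_{J,\sigma}$ be zero.

By Lemma 2.3(i), (a) and (b) can be satisfied. No rounding occurs in the trees, because the exponents at the leaves are multiples of $P$. Since $g_{J^i}=g_J+v_{i,j_i}+\sigma^J_i$, Lemma 2.2(i) gives (c).

For (d), take $z^{J,i}=h_{J,0}\operatorname{bin}(v_{i,j_i})$. If $h_{J,0}=0$, take $Z_J=0$. Otherwise $\sigma^J=0$, so $m^J(v)\ge v$ and $m^J(v)\in U$. The prescribed value of $z(Z_J)$ is $h_{J,0}\operatorname{bin}(m^J(v))$, so $Z_J$ exists by Definition 2.4(1).

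Finally, put $t_i=N-1-v_i$, $x_{i,l}=d_i\rho^{2^lt_i}$ and $\pi_i=t_id_i$. Since $d_i=B^{2Pv_i}$, (e) follows from Lemma 2.2(i) and Bernoulli's inequality. At this feasible point, $q=v$.

*Step 3: every feasible point rounds into $U'$.* Take any feasible point. Write $d_i=B^{2Pu_i}$ with $0\le u_i\le N-1$, and define $w\in G$ by $w_i=\lceil u_i-\frac12\rceil$.

By (e) and Lemma 2.2(ii), $(x_{i,l}/d_i)^2\le x_{i,l+1}/d_i$. With $t=N-1-u_i$, we get
$$1+(\rho-1)\frac{\pi_i}{d_i}\le\frac{x_{i,0}}{d_i}\le\rho^{\,t}\le1+(\rho-1)t+(\rho-1)^2t^2.$$
Thus $\pi_i/d_i\le t+\frac12$, and so $u_i-\frac12\le q_i\le N-1$. It follows that $w\le\lceil q\rceil\in G$. Since $U'$ is an upper set, it suffices to prove that $w\in U'$.

For $-1\le j\le k$, put $a_{i,j}=\lfloor(w_i+\frac12)/2^j\rfloor$. Thus $a_{i,-1}=2w_i+1\ge2u_i$, and $a_{i,j}=\lfloor w_i/2^j\rfloor$ for $j\ge0$. Put $\gamma_J=\sum_ia_{i,j_i}$. Applying Lemma 2.3(ii) to (a), and then to (b), gives
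$$e_{i,j}\le(j+2)B^{Pa_{i,j}},\qquad y^\pm_{J,i}\le KB^{\gamma_J\pm a_{i,j_i}}.\tag{2.6}$$

Call $J$ *heavy* if $M_JB^{-\gamma_J}\ge\theta^{pk-|J|}$. The index $(k,\dots,k)$ is heavy. Fix a heavy $J$ with $|J|$ minimal, and put $\eta=\theta^{pk-|J|+1}$. By (c), there is $\sigma\in\Sigma_J$ with
$$h:=h_{J,\sigma}\ge2^{-p}M_J\ge2\eta B^{\gamma_J}.\tag{2.7}$$
Let $\tau_i=a_{i,j_i-1}-2a_{i,j_i}\in\{0,1\}$. We claim that $\sigma=0$ and $\tau=\mathbf 1$.

Suppose to the contrary that $\sigma_i\ge\tau_i$ for some $i$. Then $j_i\ge1$, since $j_i=0$ forces $\sigma_i=0$ and $\tau_i=1$. Put $a=a_{i,j_i}$, so that $\gamma_{J^i}=\gamma_J+a+\tau_i$. By (c), Lemma 2.2(iii), (2.6) and (2.7),
$$2\eta\le hB^{-\gamma_J}\le M_{J^i}B^{-\gamma_J-a-\sigma_i}+\frac KB\le M_{J^i}B^{-\gamma_{J^i}}+\frac KB.$$
By (2.5), $K/B<\eta$. Hence $J^i$ is heavy, which contradicts minimality. This proves the claim.

Therefore $h=h_{J,0}$. By (d), Lemma 2.2(iv) and (2.5)–(2.7),
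$$\|z^{J,i}-h\operatorname{bin}(a_{i,j_i})\|\le\frac{2rK}B\,B^{\gamma_J}<2\delta\eta B^{\gamma_J}\le\delta h.$$
So $Z_J/h\in T$ and $\|z(Z_J/h)-\operatorname{bin}(m^J(w))\|<\delta$. By Definition 2.4(2), $m^J(w)\in U'$.

Since $\tau=\mathbf 1$, digit $j_i-1$ of $w_i$ equals $1$ whenever $j_i\ge1$. Thus $m^J(w)\le w$, and $w\in U'$. Hence (i) holds.

*Step 4: short data.* Outside the equations of the test, every coefficient or constant is a fraction with $O(k)$ bits or has the form $\pm\rho^m$, where $m\ne0$ is an integer and $\log|m|=O(k+\lambda)$. There are $O(k^{p+1}+k\lambda)$ terms of the second kind. Replace each such term $\rho^mx$, where $x$ is a nonnegative variable or $1$, by a new variable $y\ge0$. Impose $y\ge\rho^mx$ and $x\ge\rho^{-m}y$.

It remains to express $y\ge\omega^mx$ for $x,y\ge0$, $m\ge1$ and $\omega\in\{\rho,1/\rho\}$. Choose integers $0=m_0,\dots,m_a=m$, with $a=O(1+\log m)$, such that each $m_{l+1}$ is $m_l+1$ or $2m_l$. Introduce $y_l\ge0$ with $y_0=x$ and $y_a\le y$. In the two cases require, respectively,
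$$y_{l+1}\ge\omega y_l\qquad\text{or}\qquad\begin{pmatrix}y_{l+1}&y_l\\y_l&x\end{pmatrix}\succeq0.$$
By induction these constraints imply $y_l\ge\omega^{m_l}x$, the case $x=0$ being trivial. Conversely, $y_l=\omega^{m_l}x$ satisfies them whenever $y\ge\omega^mx$.

The new variables are bounded, by downward induction on $l$. The feasible values of the old variables are unchanged. Clearing denominators gives (iii). □

## 3. Approximation theorems

A vector problem "Minimize $f(x)$ subject to $x\in\Omega$" has the *outcome set* $Y=f(\Omega)$ and the *upper image* $Y+\mathbb R^p_+$.

**Definition 3.1.** A problem (FVP) is an *$\varepsilon$-model* of $Y\subset\mathbb R^p$ if
$$Y+\mathbb R^p_+\ \subset\ q(\triangle)+\mathbb R^p_+\ \subset\ Y-\varepsilon\mathbf 1+\mathbb R^p_+.$$

Suppose that $\triangle$ is compact. Then every $y\in Y$ satisfies $q(X)\le y$ for some efficient solution $X$ of the model. Conversely, for every efficient $X$ there is $y\in Y$ with $y\le q(X)+\varepsilon\mathbf 1$, and no outcome improves on this $y$ by more than $\varepsilon$ in all criteria.

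For a nonempty set $Y\subset[0,\frac12]^p$, put
$$U_k=\{w\in G\mid w/N\in Y+\mathbb R^p_+\},\qquad U'_k=\{w\in G\mid(w+\mathbf 1)/N\in Y+\mathbb R^p_+\}.$$
These are nonempty upper sets. Distinguishing $U_k$ from $G\setminus U'_k$ is an additive form of the gap problem of [18].

**Theorem 3.2.** *Let $Y\subset[0,\frac12]^p$ be nonempty.*

(i) *If $(U_k,U'_k)$ has an $(s,\lambda)$-test, then $Y$ has a $(3/N)$-model with the properties in Theorem 2.5(ii). If the test has integer data, Theorem 2.5(iii) applies to this model as well.*

(ii) *If $Y$ has a $\Lambda$-bounded $1/(2N)$-model of order $n$, then $(U_k,U'_k)$ has an $(s,\lambda)$-test with $s=n+O(k)$ and $\lambda=\lceil\log_2\log_2(2N\Lambda^2)\rceil$. The test is polyhedral if the model is.*

**Proof.** (i) Take $q$ from Theorem 2.5 and use the criteria $\tilde q=(q-\mathbf 1)/N$. For $y\in Y$, we have $\lceil Ny\rceil\in U_k\subset q(\triangle)$, so $\tilde q(X)\le y$ for some $X\in\triangle$. For any $X\in\triangle$,
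$$\tilde q(X)+\frac3N\mathbf 1\ \ge\ \frac{\lceil q(X)\rceil+\mathbf 1}N\ \in\ Y+\mathbb R^p_+.$$

(ii) Consider the compact system
$$X\in\triangle,\quad0\le z_{il}\le1,\quad0\le\pi_{il}\le d_i(X),\quad\pi_{il}\le\Lambda z_{il},\quad Nc_i(X)\le\sum_{l=0}^{k-1}2^l\pi_{il}.$$
If $v\in U_k$, choose $X\in\triangle$ with $q(X)\le v/N$. Then $z=\operatorname{bin}(v)$ and $\pi_{il}=z_{il}d_i(X)$ satisfy the system.

Conversely, suppose that a solution satisfies $\|z-\operatorname{bin}(w)\|<1/(2N\Lambda^2)$ for some $w\in G$. Then
$$Nc_i(X)\le w_id_i(X)+\frac1{2\Lambda}\le\Big(w_i+\frac12\Big)d_i(X).$$
Hence $q(X)+\frac1{2N}\mathbf 1\le(w+\mathbf 1)/N$, and so $w\in U'_k$. □

The following characterization is an immediate consequence.

**Corollary 3.3.** *Let $Y\subset[0,\frac12]^p$ be nonempty. Then the following are equivalent:*

(i) *for all $\varepsilon\in(0,\frac12)$, $Y$ has a $\Lambda$-bounded $\varepsilon$-model whose order and $\log\log\Lambda$ are bounded by a polynomial in $\log(1/\varepsilon)$;*

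(ii) *for all $k$, $(U_k,U'_k)$ has an $(s,\lambda)$-test with $s$ and $\lambda$ bounded by a polynomial in $k$.*

*The same equivalence holds for polyhedral models and polyhedral tests.*

Tests can be obtained from algorithms by a standard linearization; see [11, 21].

**Lemma 3.4.** *Let $U\subset U'\subset G$ be nonempty upper sets. Suppose that a Boolean circuit with $g\ge2$ binary AND and unary NOT gates accepts $\operatorname{bin}(v)$ for $v\in U$ and rejects $\operatorname{bin}(w)$ for $w\in G\setminus U'$. Then $(U,U')$ has a polyhedral $(O(g+k),\lceil\log_2g\rceil)$-test with integer data of $O(1)$ bits.*

**Proof.** Give each input and gate a variable in $[0,1]$. For a NOT gate, impose $y=1-x$. For an AND gate, impose $y\le x$, $y\le x'$ and $y\ge x+x'-1$. Require the output to equal $1$. Accepted binary inputs extend to feasible points.

Suppose that the inputs of a feasible point differ from $\operatorname{bin}(w)$ by less than $2^{-g}$. At each gate, the deviation from the true Boolean value is at most the sum of the deviations at its inputs. So the deviation at the output is less than $1$, and the circuit accepts $\operatorname{bin}(w)$. □

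Now we give the main approximation theorem. It applies, for example, to polynomial criteria on any compact semialgebraic set. No convexity, smoothness or constraint qualification is assumed.

**Theorem 3.5.** *Let $Y\subset\mathbb R^p$ be nonempty, bounded and semialgebraic. Then, for every $\varepsilon\in(0,\frac12)$, $Y$ has*

(i) *a polyhedral $\varepsilon$-model of order $O(\log^{p+2}(1/\varepsilon))$;*

(ii) *a semidefinite $\varepsilon$-model of order $O(\log^{p+2}(1/\varepsilon))$ whose data are integers with $O(\log(1/\varepsilon))$ bits.*

*Both models are $\Lambda$-bounded with $\log\Lambda=O(\varepsilon^{-1}\log^2(1/\varepsilon))$, and all their efficient solutions are properly efficient in the sense of Geoffrion. The constants depend only on $Y$.*

**Proof.** Choose a positive integer $a$ with $Y\subset[-a,a]^p$, and replace $Y$ by $(Y+a\mathbf 1)/(4a)$. So we may assume that $Y\subset[0,\frac12]^p$. Choose the least $k$ with $3/N\le\varepsilon$.

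Apply Lemma 1.1 to $W=\operatorname{cl}(Y+\mathbb R^p_+)$, and put $\eta=2^{-\kappa}N^{-\nu}$. If $w\in U_k$, then $\varphi(w/N)\ge0$. If $w\in G\setminus U'_k$, then $\operatorname{dist}(w/N,W)\ge1/N$, and so $\varphi(w/N)\le-\eta$.

Round the coefficients of the polynomials $f_{ab}$ to dyadic numbers with $O(k)$ bits, so that the resulting function $\tilde\varphi$ satisfies $|\tilde\varphi-\varphi|<\eta/2$ on $[0,1]^p$. The condition $\tilde\varphi(w/N)\ge-\eta/2$ then holds on $U_k$ and fails on $G\setminus U'_k$. It is checked by a fixed number of additions, multiplications and comparisons of $O(k)$-bit integers, hence by a circuit with $O(k^2)$ gates.

Lemma 3.4 gives a polyhedral test with $s=O(k^2)$ and $2^\lambda=O(k^2)$. Theorem 3.2(i) yields both models and the stated bounds.

By Choo's theorem [6], every efficient solution of a linear fractional vector problem over a polytope is properly efficient. Efficiency and proper efficiency depend only on the outcome and the set $q(\triangle)$, which is the same for the two models. □

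For discrete problems the construction is exact at integer points. De Loera, Hemmecke and Köppe [8] encoded the efficient outcomes of the next class by short generating functions. We encode them by a single continuous problem.

**Theorem 3.6.** *Fix $p$ and $\nu$. Let $Y=\{Fx\mid Ax\le b,\ x\in\mathbb Z^\nu\}\subset\mathbb Z^p$ be nonempty, where the data are integers and $\{x\mid Ax\le b\}$ is bounded. Then one can compute in polynomial time a problem* (FVP), *with integer data and compact feasible set, such that*
$$\mathbb Z^p\cap(q(\triangle)+\mathbb R^p_+)=\mathbb Z^p\cap(Y+\mathbb R^p_+).$$
*The minimal elements of $Y$ are exactly the minimal elements of $\{\lceil q(X)\rceil\mid X\text{ efficient}\}$.*

**Proof.** After an integer translation, $Y\subset G$ with $k$ polynomial in the input length. Put $U=U'=G\cap(Y+\mathbb R^p_+)$. Membership in $U$ is an integer feasibility problem in fixed dimension, so it is decidable in polynomial time [14]. Hence a circuit for it can be constructed in polynomial time.

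Lemma 3.4 and Theorem 2.5(iii) give a problem with $Y\subset q(\triangle)$ and $\lceil q(X)\rceil\in Y+\mathbb R^p_+$ for all $X\in\triangle$. This proves the displayed equality.

If $y$ is minimal in $Y$, there is an efficient $X$ with $q(X)\le y$, and then $\lceil q(X)\rceil=y$. Since $Y$ is finite, every $\lceil q(X)\rceil$ lies above a minimal element of $Y$. The last assertion follows. □

## 4. Lower bounds

In this section the feasible set of a model may be unbounded, and its data may be arbitrary real numbers unless stated otherwise.

**Example 4.1.** Let $Y_0\subset\mathbb R^4$ be the union of the three segments
$$y^1(t)=(0,t,t,-t),\qquad y^2(t)=(t,0,t,-t),\qquad y^3(t)=(t,t,0,-t),\qquad0\le t\le1.$$
Consider any $\varepsilon$-model of $Y_0$. By Definition 3.1, the sets
$$\triangle_i(t)=\{X\in\triangle\mid q(X)\le y^i(t)\}$$
are nonempty, and every $X\in\triangle$ satisfies
$$q_l(X)+q_4(X)\ge-2\varepsilon\quad\text{for at least two }l\in\{1,2,3\}.\tag{4.1}$$
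For $l=1,2,3$, put
$$r_l(X)=\frac{d_l(X)}{d_4(X)},\qquad Q_l(t)=\sup\{r_l(X)\mid X\in\triangle_i(t),\ i\ne l\},$$
and let $Q=Q_1Q_2Q_3$.

**Proposition 4.2.** *If $0\le t\le1-400\varepsilon$, then $0<Q_l(t)<\infty$ for each $l$, and $Q(t+400\varepsilon)\ge\frac32Q(t)$.*

**Proof.** Put $\gamma=200\varepsilon$. Given finitely many feasible points, let $\bar X$ be their convex combination with weights proportional to $1/d_4$. Then $q_4(\bar X)$ is the arithmetic mean of their values $q_4$. For $l\le3$, $q_l(\bar X)$ is the mean of their values $q_l$ with weights proportional to $r_l$.

First, combine $X\in\triangle_i(t)$ and $X'\in\triangle_j(t+\gamma)$, where $i=j$ is allowed. Then $q_4(\bar X)\le-t-\gamma/2$ and $q_j(\bar X)\le t$. So the inequality in (4.1) fails for $j$ and holds for the other two indices. For $l\notin\{i,j\}$, this gives
$$t+0.49\gamma\le q_l(\bar X)\le t+\gamma\,\frac{r_l(X')}{r_l(X)+r_l(X')}.$$
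Hence $r_l(X')\ge0.96\,r_l(X)$. Taking the supremum over $X$, we obtain
$$r_l(X')\ge0.96\,Q_l(t)\quad\text{for all }X'\in\triangle_j(t+\gamma),\ j\ne l.\tag{4.2}$$
This argument is valid whenever $0\le t\le1-\gamma$. So, for $t\le1-2\gamma$, the positive number $Q_l(t)$ is finite and $Q_l(t+2\gamma)\ge0.96^2Q_l(t)$.

Next, put $t'=t+\gamma$ and combine $X^1\in\triangle_1(t')$, $X^2\in\triangle_2(t'+\gamma)$ and $X^3\in\triangle_3(t'+\gamma)$. Then $q_4(\bar X)\le-t'-2\gamma/3$. The inequality in (4.1) holds for some $l\in\{2,3\}$. Let $l'$ be the other element of $\{2,3\}$. Since $q_l(X^1)$ and $q_l(X^l)$ are at most $t'$,
$$t'+\Big(\frac23-\frac1{100}\Big)\gamma\le q_l(\bar X)\le t'+\gamma\,\frac{r_l(X^{l'})}{r_l(X^1)+r_l(X^{l'})}.$$
Thus $r_l(X^{l'})\ge1.9\,r_l(X^1)$. By (4.2), $Q_l(t+2\gamma)\ge1.9\cdot0.96\,Q_l(t)$ for this $l$. Multiplying the estimates for the three indices and using $1.9\cdot0.96^5>\frac32$ proves the result. □

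**Theorem 4.3.** *There are absolute constants $c,\varepsilon_0>0$ such that every $\varepsilon$-model of $Y_0$ with $0<\varepsilon<\varepsilon_0$ has the following properties:*

(i) $\sup\{d_i(X)/d_j(X)\mid X\in\triangle,\ i\ne j\}\ge\exp(c/\varepsilon)$;

(ii) *its order satisfies $n\ge c\sqrt{\log(1/\varepsilon)}$;*

(iii) *if it is polyhedral with integer data, then $\ell\ge c/\varepsilon$, where $\ell=\sum\log_2(1+|a|)$ and the sum runs over all data entries $a$.*

**Proof.** After increasing $\varepsilon$ by a factor of at most two, we may assume that $1/\varepsilon$ is an integer. Put $m=\lfloor1/(800\varepsilon)\rfloor$ and $t^*=400m\varepsilon\le\frac12$. By Proposition 4.2,
$$Q(t^*)/Q(0)\ge(3/2)^m.\tag{4.3}$$

(i) If all ratios of denominators are at most $\Gamma$, then $\Gamma^{-1}\le Q_l\le\Gamma$. So (4.3) gives $\Gamma^6\ge(3/2)^m$.

(ii) Write $X=VV^{\mathsf T}$ with $V\in\mathbb R^{n\times n}$, and combine the equations of $\triangle$ into one sum of squares. Lemma 1.2 then applies to each of the six sets
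$$\{(t,u)\in\mathbb R^2\mid\text{there is }X\in\triangle\text{ with }q(X)\le y^i(t),\ d_l(X)=u\,d_4(X)\},\qquad i\ne l.$$
Let $H(t,u)=\sum_jH_j(t)u^j$ be the product of all nonzero polynomials in the resulting descriptions. Its degree is at most some positive integer $\nu=2^{O(n^2)}$. For $0\le t\le\frac12$, the point $(t,Q_l(t))$ lies on the boundary of one of these sets. Hence $H(t,Q_l(t))=0$.

The nonzero $H_j$ have at most $2\nu^2$ complex zeros in total. So some $t_0\in[0,\frac14]$ has Euclidean distance at least $1/(20\nu^2)$ from all of them. Let $I=[t_0,\,t_0+1/(40\nu^3)]$. Factoring a nonzero $H_j$ gives, for $t\in I$,
$$\frac12\le\Big(1-\frac1{2\nu}\Big)^\nu\le\left|\frac{H_j(t)}{H_j(t_0)}\right|\le\Big(1+\frac1{2\nu}\Big)^\nu\le2.$$

Suppose that $t\in I$, $u>0$ and $H(t,u)=0$. Then the two largest terms $|H_j(t)|u^j$ differ by a factor of at most $\nu$. Therefore $\log u$ is within $\log(4\nu)$ of one of the at most $\nu^2$ numbers
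$$\frac1{j-j'}\log\left|\frac{H_{j'}(t_0)}{H_j(t_0)}\right|,\qquad j>j',\quad H_j,H_{j'}\ne0.$$
It follows that the values of $\log Q$ on $I$ lie in at most $\nu^6$ intervals of length $6\log(4\nu)$.

By Proposition 4.2, these values include at least $1/(16000\nu^3\varepsilon)$ numbers with mutual distances at least $\log\frac32$. Thus
$$\frac1{16000\,\nu^3\varepsilon}\le\nu^6\big(1+15\log(4\nu)\big).$$
Hence $\log(1/\varepsilon)=O(n^2)$, which proves (ii).

(iii) Let $t\in\{0,t^*\}$ and $i\ne l$. Following Charnes and Cooper [5], homogenize the affine functions with a variable $x_0$. The supremum of $r_l$ over $\triangle_i(t)$ is the value of the linear program
$$\begin{array}{ll}\text{Maximize}&d_l(x,x_0)\\\text{subject to}&(x,x_0)\ge0,\quad Ax=x_0b,\quad d_4(x,x_0)=1,\\&\varepsilon^{-1}\big(c_j(x,x_0)-y^i_j(t)\,d_j(x,x_0)\big)\le0,\quad j=1,\dots,4,\end{array}$$
where the rows of $A$ are the diagonals of the matrices $A_j$. Indeed, the feasible points with $x_0>0$ correspond to the nonempty set $\triangle_i(t)$, and they are dense among all feasible points.

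The data of this program are integers. Its value is positive and finite, and so it is attained at a vertex. The nonzero coordinates of this vertex solve a nonsingular system of active rows, which must contain the row $d_4$. By Cramer's rule, the value is a quotient of two integer determinants: the denominator is that of the system, and the numerator has $d_l$ in place of $d_4$.

Each determinant is bounded in absolute value by the product of the $1$-norms of its rows, and hence by
$$\Gamma=2^\ell\cdot(2^\ell/\varepsilon)^4\cdot2^\ell.$$
Thus $\Gamma^{-1}\le Q_l(t)\le\Gamma$. By (4.3), $(2^{6\ell}\varepsilon^{-4})^6\ge(3/2)^m$, and (iii) follows. □

**Remark 4.4.** For $Y_0$, Theorem 3.5(ii) gives semidefinite models whose total encoding length is polynomial in $\log(1/\varepsilon)$, whereas polyhedral models need $\Omega(1/\varepsilon)$ bits. Part (i) of Theorem 4.3 shows that the bound on $\log\Lambda$ in Theorem 3.5 is optimal in general up to the factor $\log^2(1/\varepsilon)$. Part (ii) shows that $Y_0$ has no exact model, and that polylogarithmic growth of the order is necessary. We do not determine the best exponent of the logarithm.
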